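# Quantitative Fairness and Initial Credit up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite graphs whose edges carry colors or, more generally, integer vectors, and two optimization problems on their paths: *(i)* minimizing the bound on the color differences, or on the accumulated weights, along an infinite path, and *(ii)* minimizing the initial credit that keeps the accumulated weights non-negative forever, or until a target vector is covered.

For the first problem we give a polynomial-time $4nm$-approximation on graphs with $n$ nodes and $m$ edges, whatever the number of colors and the size of the weights. On strongly connected colored graphs, we construct a single path that is within a factor $O(n^2m)$ of the optimum at every length.

The second problem is the optimization form of non-termination and coverability for vector addition systems with states. It is EXPSPACE-hard even on strongly connected graphs. We show that, on such graphs, a polynomial-time algorithm either refutes a credit $b$ or finds a run from $K(b+W\mathbf 1)$, where $W$ bounds the weights and $K$ is a fixed, large polynomial in the input length. On arbitrary graphs, this gap problem is in NP. Some polynomial loss is necessary unless P = NP: on weighted graphs, both problems are NP-hard to approximate within $n^{1/2-\varepsilon}$.

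## 1 Introduction

A concurrent system can be described by a graph in which the color of an edge names the job that makes progress along it. A schedule is then an infinite path, and its fairness can be measured by comparing the numbers of occurrences of the colors. Bianco, Faella, Mogavero, and Murano call a path *bounded* if some constant bounds the difference between any two of these numbers on all prefixes. They proved that the existence of a bounded path is decidable in polynomial time [4], and that the corresponding two-player game is Co-NP-complete [5]. They also asked what the most balanced path is when no bounded or balanced path exists.

This question matters even when a bounded path does exist. The best constant may be exponential in the number of colors, and a decision procedure does not say whether a job must fall ten steps behind or a billion. Exact answers are expensive: on graphs with vector weights, deciding whether some infinite path stays in a given box is PSPACE-complete [8]. The known upper bounds on the constant, such as those of Jurdziński, Lazić, and Schmitz [12], are exponential in the dimension and do not compare with the optimum of the given instance.

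The contrast is sharper when the weights are resources, which only have to remain non-negative. The graph is then a *vector addition system with states* (VASS). Whether *some* initial credit allows an infinite run is decidable in polynomial time, by the method of Kosaraju and Sullivan [13]. Whether a *given* credit allows an infinite run, or a run covering a given vector, is EXPSPACE-complete [15, 17].

Two lines of work give polynomial-time information about large credits. The first determines how the running time of a strongly connected VASS grows as the credit tends to infinity [6, 14, 19]; without strong connectivity such questions become NP-hard [1]. The second uses the continuous semantics of Petri nets [9], whose runs become ordinary runs once the markings are multiplied by an exponential factor [2]. Neither locates the least sufficient credit within a polynomial factor.

In this paper, we show that a suitable polynomial loss makes both optimization problems tractable. For fairness, we approximate the best bound within a factor $4nm$ in polynomial time (Theorem 5). On a strongly connected colored graph, we also construct one path whose prefix of length $T$ is within a factor $O(n^2m)$ of the best path of length $T$, for all $T$ at once (Theorem 6). No bounded or balanced path needs to exist. For these graphs, and up to this factor, this answers the question of [5].

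Our main result concerns the initial credit (Theorem 13). Given a strongly connected VASS with weights bounded by $W$ and a credit $b$, we can in polynomial time either establish that $b$ is insufficient or construct a run from $K(b+W\mathbf 1)$. Here $K$ is a fixed polynomial in the input length, and the run is infinite or covers a given target, as required. The dimension is part of the input and all numbers are in binary. Thus a polynomial increase of the credit takes two EXPSPACE-complete problems to polynomial time. Without strong connectivity it takes them to NP. To our knowledge, no polynomial-factor guarantee was known for the fairness bound or for the credit. Our polynomials are not tight, but they cannot be replaced by $n^{1/2-\varepsilon}$ on weighted graphs unless P = NP (Theorem 7).

The algorithms rest on a linear system that records both how often an edge is used and the total accumulated weight at those moments. Variables of this kind are familiar from queueing networks [3] and from graphs of convex sets [16]. We round a solution by a weighted round robin at each node. This is a stack walk in the sense of Holroyd and Propp [11], whose analysis through the Poisson equation we borrow. The new point is that the linear system bounds the solution of that equation, however uneven the edge frequencies are.

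For the credit problem, we separate small counters from large ones, as Rackoff does [17]. We then prove a compression lemma that keeps the thresholds singly exponential, where exact arguments need doubly exponential ones.

**Overview.** Section 2 fixes the notation. Section 3 presents the linear system, its rounding, and the results on fair paths. Section 4 treats the initial credit. Section 5 lists some open problems.

## 2 Preliminaries

Vectors are compared componentwise, and $\|\cdot\|$ is the maximum norm. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_i$ for the $i$-th unit vector, and $[\ell,u]$ for the *box* of vectors between $\ell$ and $u$.

A *weighted graph* $G$ is a finite directed multigraph $(V,E)$ with an initial node $v_{\rm ini}$ and a weight $w_e\in\mathbb Z^d$ for each edge $e$. We set $n=|V|$, $m=|E|\ge1$, and $W=\max\{1,\max_e\|w_e\|\}$. Throughout the paper,
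$$\kappa=2n(m+1).$$
An edge $e$ goes from $s(e)$ to $t(e)$. The sets of edges entering and leaving $v$ are $\mathrm{in}(v)$ and $\mathrm{out}(v)$.

Paths may repeat nodes and edges, and closed paths are non-empty. The prefix of $\rho$ with $j$ edges is $\rho^{\le j}$, and the sum of its weights is $w(\rho^{\le j})$. The *width* of $\rho$ is $\sup_j\|w(\rho^{\le j})\|$. We denote by $\beta(G)$ the least width of an infinite path from $v_{\rm ini}$, possibly $\infty$. Similarly, $\beta_T(G)$ is the least width of a path from $v_{\rm ini}$ with $T$ edges.

A *colored graph* has one of $k\ge2$ colors on each edge. We view it as a weighted graph with one coordinate for each ordered pair $(a,a')$ of distinct colors. In that coordinate, edges colored $a$ weigh $1$, edges colored $a'$ weigh $-1$, and the others weigh $0$. The width of a path is then the least constant witnessing its bounded difference property.

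A path $\rho$ from $v_{\rm ini}$ is a *run from* the credit $b\in\mathbb N^d$ if all its *counter vectors* $b+w(\rho^{\le j})$ are non-negative. We consider two goals.

1. The *non-termination goal* asks for an infinite run.
2. The *covering goal*, given by $\tau\in\mathbb N^d$, asks for a finite run whose last counter vector is at least $\tau$.

For the first goal we set $\tau=0$ in all formulas. For either goal, $c^*$ is the least $c\in\mathbb N$ such that the goal can be met from $c\mathbf 1$, or $\infty$ if there is none.

Numbers are written in binary, and "polynomial" refers to the input length. The paths we construct are long, so we represent them by *schedules*. A schedule is a deterministic program that prints the edges one at a time, with polynomial memory and polynomial time per edge.

Linear systems can be solved in polynomial time, and feasible ones have solutions of polynomial bit size [18]. We recall a standard consequence.

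**Lemma 1.** *Each of $\beta(G)$ and $c^*$ is either infinite or has polynomially many bits.*

*Proof.* For the covering goal, $c^*\le\|\tau\|$. An infinite path of finite width contains a closed path of weight zero. By Dickson's lemma, an infinite run contains one of non-negative weight.

In either case, consider the linear system asking for a circulation on the edges of that closed path, with value at least $1$ on each, and with zero (resp., non-negative) total weight. It is feasible. Clearing denominators in a small solution and taking an Euler tour, we get such a closed path of at most exponential length. Reach it by a simple path and repeat it forever. ∎

## 3 Approximating the Most Balanced Path

All our algorithms use the following system.

**Definition 2.** Let $B=[\ell,u]$ be a box. The *$B$-system* for $G$ has a scalar variable $x_e$ and two vector variables $y_e,z_e$ for each edge $e$, and the following constraints.

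1. For all $v\in V$: $\ \sum_{e\in\mathrm{in}(v)}x_e=\sum_{e\in\mathrm{out}(v)}x_e$.
2. For all $v\in V$: $\ \sum_{e\in\mathrm{in}(v)}z_e=\sum_{e\in\mathrm{out}(v)}y_e$.
3. For all $e\in E$: $\ x_e\ge0$, $\ x_e\ell\le y_e\le x_eu$, and $\ x_e\ell\le z_e\le x_eu$.
4. $\sum_{e\in E}x_e>0$.
5. For all $e\in E$: $\ z_e=y_e+x_ew_e$.

In the *lossy* $B$-system, constraint 5 is weakened to $z_e\le y_e+x_ew_e$.

The system is homogeneous, so constraint 4 may be replaced by $\sum_e x_e=1$ when testing feasibility.

The intended solution comes from a closed path of weight zero along which the accumulated weight stays in $B$. Then $x_e$ counts the occurrences of $e$, while $y_e$ and $z_e$ add up the accumulated weights just before and just after those occurrences. Constraint 2 holds because each visit to a node ends with the same accumulated weight with which it began.

### 3.1 A Scheduling Example

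A processor has two modes $P$ and $Q$, each favoring one of two jobs. The first coordinate is the lead of one job over the other, and the second compares working time with set-up time. For an integer $M\ge1$, there is a self-loop of weight $(M,1)$ at $P$ and one of weight $(-M,1)$ at $Q$. Switching mode in either direction weighs $(0,-M)$.

A circulation of weight zero uses each self-loop $M$ times per switch from $P$ to $Q$. If these vectors could be ordered freely, the Steinitz lemma [10] would give an order with prefix sums $O(M)$. The graph forbids this, since the processor must stay long in each mode.

The $[-C,C]^2$-system detects the obstruction. Constraints 2, 3, and 5 at $P$ give, in the first coordinate,
$$M^2x_{PQ}=Mx_{PP}=y_{PQ}(1)-z_{QP}(1)\le 2C\,x_{PQ}.$$
Hence $C\ge M^2/2$. Taking $M$ self-loops in each mode in turn achieves width $M^2$.

### 3.2 Rounding a Solution

Let $(x,y,z)$ satisfy constraints 1–4. Its *support* consists of the edges with $x_e>0$. By constraint 1, the connected components of the support are strongly connected. By constraint 3, $y$ and $z$ vanish outside the support. The *effective weight* of an edge of the support is
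$$\hat w_e=(z_e-y_e)/x_e.$$
Constraint 5 says that $\hat w_e=w_e$, and its lossy form says that $\hat w_e\le w_e$.

Fix a component of the support, and consider only its edges. Put $x_v=\sum_{e\in\mathrm{out}(v)}x_e$ and $p_e=x_e/x_{s(e)}$. Suppose that a finite path has taken each edge $e$ exactly $N_e$ times and has left each node $v$ exactly $N_v$ times. The *excess* of $e$ is
$$\epsilon_e=N_e-p_eN_{s(e)}.$$
The *round-robin path* from a node always takes an outgoing edge of least excess, breaking ties in a fixed order.

**Lemma 3.** *Let $(x,y,z)$ satisfy constraints 1–4 for the box $[\ell,u]$. Consider a component of its support with $n'$ nodes and $m'$ edges. The round-robin path from any of its nodes takes each of its edges infinitely often. The effective weight of every prefix lies between $-2n'm'(u-\ell)$ and $2n'm'(u-\ell)$.*

*Proof.* At a node with $\delta$ outgoing edges, the excesses sum to zero. So the chosen edge has excess at most $0$ before it is taken and less than $1$ afterwards, while the other excesses do not increase. Therefore all excesses are always less than $1$, and the positive ones at the node sum to at most $\delta-1$.

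In particular, the excesses are bounded. If a node is visited infinitely often, then all its outgoing edges are taken infinitely often. Strong connectivity gives the first claim.

For the second claim, fix one coordinate, so that all vectors become scalars, and let $\sigma=u-\ell$. Constraint 3 gives $|\hat w_e|\le\sigma$. Consider the equations
$$h(v)=\sum_{e\in\mathrm{out}(v)}p_e\big(\hat w_e+h(t(e))\big).\tag{1}$$
The numbers $p_e$ define an irreducible Markov chain whose stationary measures are the multiples of $(x_v)_v$. So (1) has a solution iff $\sum_e x_e\hat w_e=0$. This sum equals $\sum_e(z_e-y_e)$, which vanishes by constraint 2. Fix a solution $h$.

We claim that
$$\max h-\min h\le(n'-1)\sigma.\tag{2}$$
Let $\alpha<\alpha'$ be consecutive values of $h$, and let $S=\{v:h(v)\ge\alpha'\}$. Let $E^{\rm in}$ be the set of edges entering $S$ from outside, and $E^{\rm out}$ the set of edges leaving $S$. By constraint 1 and strong connectivity, both sets carry the same total load $X>0$.

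Multiply (1) by $x_v$ and sum over $v\in S$. By constraint 1, the left side becomes $\sum_{t(e)\in S}x_eh(t(e))$. Cancelling the terms $x_eh(t(e))$ of the edges inside $S$, we obtain
$$\sum_{e\in E^{\rm in}}x_eh(t(e))-\sum_{e\in E^{\rm out}}x_eh(t(e))=\sum_{s(e)\in S}(z_e-y_e)=\sum_{e\in E^{\rm out}}z_e-\sum_{e\in E^{\rm in}}z_e ,$$
where the last equality uses constraint 2. The left side is at least $X(\alpha'-\alpha)$. By constraint 3, the right side is at most $X\sigma$. Hence $\alpha'-\alpha\le\sigma$, which proves (2).

Now consider a prefix of the round-robin path that goes from $v$ to $v'$. Summing $\hat w_e+h(t(e))-h(s(e))$ along it and using (1), we get
$$\sum_eN_e\hat w_e=h(v)-h(v')+\sum_e\epsilon_e\big(\hat w_e+h(t(e))\big).$$
By (2), the numbers $\hat w_e+h(t(e))$ lie in an interval of length $(n'+1)\sigma$. At a node with $\delta$ outgoing edges, the excesses sum to zero and their positive part is at most $\delta-1$. So that node contributes at most $(\delta-1)(n'+1)\sigma$ in absolute value to the last sum. Altogether,
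$$\Big|\sum_eN_e\hat w_e\Big|\le(n'-1)\sigma+(m'-n')(n'+1)\sigma\le2n'm'\sigma. \qquad ∎$$

The round robin needs to store only the current node and the excesses. These are bounded rationals with a fixed common denominator. Hence a solution of polynomial bit size yields a schedule.

### 3.3 The Approximation Algorithms

For $C\in\mathbb N$, let $G_C$ be obtained from $G$ by deleting the edges with $\|w_e\|>2C$, and then the nodes that are unreachable from $v_{\rm ini}$. We call $C$ *admissible* if the $[-C,C]^d$-system for $G_C$ is feasible. Admissibility is monotone in $C$.

**Lemma 4.** *If some path from $v_{\rm ini}$ of width at most $C$ has at least $n(2C+1)^d$ edges, then $C$ is admissible. If $C$ is admissible, one can compute in polynomial time a schedule for an infinite path from $v_{\rm ini}$ of width at most $4nmC$.*

*Proof.* A path of width at most $C$ lies in $G_C$. If it has the stated length, it visits some node twice with the same accumulated weight. The closed path between the two visits gives the solution described after Definition 2.

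Conversely, take a solution and a component of its support with $n'$ nodes. Reach the component in $G_C$ with at most $n-n'$ edges, and then follow the round robin. By Lemma 3, the width is at most $2C(n-n')+4n'mC\le4nmC$. ∎

**Theorem 5.** *Given a weighted or colored graph, one can in polynomial time either determine that $\beta(G)=\infty$, or compute an integer $C\le\beta(G)$ and a schedule for an infinite path from $v_{\rm ini}$ of width at most $4nmC$.*

*Proof.* Find the least admissible $C$ by binary search up to the bound of Lemma 1, and apply Lemma 4. If there is none, then $\beta(G)=\infty$. ∎

When $\beta(G)$ is infinite or very large, it is natural to compare paths at each length. The next theorem provides a single path that is good at all lengths.

**Theorem 6.** *Every strongly connected weighted graph has an infinite path $\rho$ from $v_{\rm ini}$ such that, for all $T\ge1$, the width of $\rho^{\le T}$ is at most*
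$$16(\kappa+2)\,(\beta_T(G)+nW).$$
*For colored graphs this is $O(n^2m)\,\beta_T(G)$. The path can be generated online, spending on its $T$-th edge time polynomial in the input length and $\log T$.*

*Proof.* Let $N=\kappa+2$. The path consists of one segment for each level $C=nW,2nW,4nW,\dots$, in this order. The segment of level $C$ starts at $v_{\rm ini}$ and has width at most $4NC$.

If $C$ is admissible, its segment is the infinite path of Lemma 4, and the construction ends. Otherwise, we construct a closed segment that is longer than every path from $v_{\rm ini}$ of width at most $C$.

Add a *clock* coordinate, in which every edge weighs $1$. For a node $v$ and an integer $U\ge1$, add an edge $r$ from $v$ to $v_{\rm ini}$. Consider the system for the box $[-C,C]^d\times[0,U]$, omitting constraint 5 for $r$. Require also that $x_r=1$, that $z_r=0$, and that the clock coordinate of $y_r$ be $U$. Any path from $v_{\rm ini}$ to $v$ with $U$ edges and width at most $C$ gives a solution, when closed by $r$.

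Let $U$ be the largest power of two not exceeding $n(2C+1)^d$ for which this system is feasible for some $v$. It exists, since $U=1$ qualifies. By Lemma 4 and the maximality of $U$, every path from $v_{\rm ini}$ of width at most $C$ has fewer than $2U$ edges.

Take a solution, and follow its round robin from $v_{\rm ini}$ until $r$ has been taken $N$ times. The effective clock weight of $r$ is $-U$. By Lemma 3, the number of other edges taken is at least $NU-\kappa U=2U$.

Replace each occurrence of $r$ by a simple path from $v$ to $v_{\rm ini}$. In the original coordinates, each replacement changes the prefix sums by at most $C+nW\le2C$. The resulting segment has at least $2U$ edges and width at most $2\kappa C+2NC\le4NC$, as required.

Given $T$, let $C$ be the first level with $C\ge\beta_T(G)$, so that $C\le\max\{nW,2\beta_T(G)\}$. The first $T$ edges of $\rho$ lie in segments of level at most $C$. The widths of those segments sum to at most $8NC$, which gives the bound. For colored graphs, $W=1\le\beta_T(G)$. Finally, $\beta_T(G)\le TW$, so the number and size of the systems solved so far are polynomial in the input length and $\log T$. ∎

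### 3.4 NP-Hardness

The following reduction amplifies errors by a Hadamard matrix, an idea used for set discrepancy by Charikar, Newman, and Nikolov [7].

**Theorem 7.** *Let $0<\varepsilon<1/4$. On strongly connected graphs with $W=1$, it is NP-hard to approximate $\beta(G)$ within $n^{1/2-\varepsilon}$. The same holds for $c^*+W$ with the non-termination goal. On strongly connected colored graphs, it is NP-hard to approximate $\beta(G)$ within $n^{1/4-\varepsilon}$.*

*Proof.* An instance of Exact Cover consists of vectors $A_1,\dots,A_q\in\{0,1\}^p$, and asks whether some of them sum to $\mathbf 1$. Let $s=p+q+1$. Let $T$ be the least power of two above $s^c$, for a large constant $c$ depending on $\varepsilon$. Let $\eta_1,\dots,\eta_T\in\{-1,1\}^T$ be the pairwise orthogonal columns of a Hadamard matrix.

The graph has dimension $d=Tp$ and consists of $T$ rounds arranged in a cycle. Round $j$ starts with an edge of weight $-\eta_j\otimes\mathbf 1$. It continues with $q$ pairs of parallel edges, the $i$-th pair having weights $\eta_j\otimes A_i$ and $0$. Thus $n\le Ts$.

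If an exact cover exists, choosing it in every round gives width $1$. Otherwise, the weight after one lap is $\sum_j\eta_j\otimes g_j$ for some non-zero integer vectors $g_j$. By orthogonality, its squared Euclidean norm is at least $T^2$. So some coordinate has absolute value at least $\sqrt{T/s}$. This proves the first claim.

Replacing each weight $w_e$ by $(w_e,-w_e)$ makes $c^*$ equal to $\beta(G)$, which proves the second claim.

For the third, use colors $0,\dots,d$. Replace each edge $e$ by a path with one edge of color $0$ and $1+w_e(i)$ edges of each color $i\ge1$. At the original nodes, the difference between colors $i$ and $0$ equals the $i$-th accumulated weight. The optimal width is now at most $4$ if an exact cover exists, and at least $\sqrt{T/s}$ otherwise. The new graph has $O(T^2s^2)$ nodes. ∎

## 4 The Initial Credit Problem

Runs are not confined to a box, and the error in Lemma 3 is proportional to the size of the box. To use a solution for the box $[0,R]$, we must therefore already own a reserve of about $\kappa R$. Our algorithm builds this reserve gradually, using the current reserve to obtain a larger one.

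We first treat a convenient class of graphs. Call $G$ *restartable* if every node other than $v_{\rm ini}$ has an edge of non-negative weight to $v_{\rm ini}$. For example, a Petri net is a restartable graph with one extra node per transition. An edge from $v_{\rm ini}$ to that node consumes the input tokens, and an edge back produces the output tokens.

**Definition 8.** Let $R\in\mathbb N^d$, let $i$ be a coordinate, and let $f\in E$. Add to $G$ an edge $r$ from $s(f)$ to $v_{\rm ini}$. The *raising system* for $(R,i,f)$ is the lossy $[0,4R]$-system for this graph, with constraint 5 for $r$ replaced by
$$x_r=1,\qquad z_r\le b,\qquad y_r+w_f\ge(2R_i+1)\mathbf 1_i .$$

This system relaxes the existence of a run from $b$ that stays in $[0,4R]$ until its last edge $f$, which brings counter $i$ above $2R_i$.

We use the constants
$$\nu=(m+1)(3d+1),\qquad \Delta=(\nu W)^\nu,\qquad \Gamma=(\nu\Delta)^{\nu+1},$$
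and the thresholds
$$\theta_0=\max\{W,\|b\|,\|\tau\|\},\qquad\theta_{j+1}=3\Gamma\theta_j\quad(0\le j\le d).$$
All of them have polynomially many bits.

The *saturation procedure* starts with $R=b$. As long as there are $i$ and $f$ such that $R_i<\theta_{d+1}$ and the raising system for $(R,i,f)$ is feasible, it records a solution and replaces $R_i$ by $2R_i+1$. The number $L$ of iterations is at most $d(1+\log_2\theta_{d+1})$, so the procedure takes polynomial time.

From now on, $R$ is the final vector. Let $G^R$ be obtained from $G$ by keeping only the edges with $w_e\ge-4R$, and then only the nodes reachable from $v_{\rm ini}$. The next two lemmas are proved in Sections 4.2 and 4.3.

**Lemma 9.** *If $G$ is restartable, one can compute in polynomial time a schedule for a run from $4\kappa(L+1)(L+2)\,b$ that ends in $v_{\rm ini}$ with counter vector at least $8\kappa R$.*

**Lemma 10.** *If some run from $b$ covers $\tau$, then $\tau\le2R$. If there is an infinite run from $b$, then the lossy $[0,4R]$-system for $G^R$ is feasible.*

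**Theorem 11.** *There are a polynomial $K_0$ and a polynomial-time algorithm with the following property. Given a restartable graph, a credit $b$, and one of the two goals, the algorithm either reports correctly that no run from $b$ meets the goal, or returns a schedule for a run from $K_0b$ that meets it.*

*Proof.* Run the saturation procedure, and test the condition of Lemma 10 for the given goal. If it fails, no run from $b$ meets the goal.

Otherwise, begin with the run of Lemma 9. For the covering goal we are done, since $\tau\le2R\le8\kappa R$.

For non-termination, take a solution of the lossy $[0,4R]$-system for $G^R$. Reach its support by a simple path of $G^R$, whose prefixes weigh at least $-4nR$. Then follow the round robin forever. Real weights dominate effective ones, so by Lemma 3 the prefixes of this part weigh at least $-4\kappa R$. The reserve $8\kappa R$ pays for both parts.

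Any polynomial bound $K_0$ on $4\kappa(L+1)(L+2)$ is as required. ∎

### 4.1 Arbitrary Graphs

A *chain* of $G$ is a sequence $C_1,\dots,C_q$ of distinct strongly connected components, with $v_{\rm ini}\in C_1$ and with an edge from each component to the next. The components visited by a run form a chain.

From a chain we build a restartable graph $G'$. Its nodes are those of the chain and a new initial node $o$. It has $q$ *blocks* of $d$ counters each, and one *ticket* counter. Its edges are the following.

1. Each edge inside $C_l$ is kept, and its weight acts on block $l$.
2. For each node $v$ of the chain, an edge from $o$ to $v$ consumes one ticket, and an edge from $v$ to $o$ has weight zero.
3. For each $l<q$ and each $i$, a *transfer* loop at $o$ moves one unit from counter $i$ of block $l$ to counter $i$ of block $l+1$.

The credit $b'$ has $b$ in block $1$, has $W\mathbf 1$ in every other block, and has $q$ tickets. For the covering goal, the target is $\tau$ in block $q$ and zero elsewhere.

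**Lemma 12.** *If a run of $G$ from $b$ with the given chain meets the goal, then so does a run of $G'$ from $b'$. If a run of $G'$ from $\lambda b'$ meets the goal, for an integer $\lambda\ge1$, then so does a run of $G$ from $2n^2\lambda(b+W\mathbf 1)$.*

*Proof.* For the first claim, spend a ticket to reach $v_{\rm ini}$ and imitate the run. When it moves from $C_l$ to $C_{l+1}$, return to $o$, transfer all of block $l$, and spend a ticket to reach the proper node of $C_{l+1}$. The credit $W\mathbf 1$ of block $l+1$ is at least the weight of the omitted edge.

For the second claim, the run of $G'$ consists of transfers and at most $\lambda q$ *excursions* from $o$, each into one component. Transfers alone cannot go on forever, since they move units to later blocks. So an infinite run ends with an infinite excursion. In that case, discard the excursions into later components.

Sort the excursions by component, preserving their order within each component. Join them into a path of $G$ from $v_{\rm ini}$ by inserting a simple path before each one. Together, the inserted paths decrease each counter by at most $\lambda qnW$.

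Consider a point of an excursion into $C_l$. Let $g$ be the total weight of the excursion edges taken so far in the new order. Let $A_j$ be the total vector ever transferred out of block $j$, with $A_0=0$, and let $b'_j$ be block $j$ of $b'$.

For $j<l$, the final content of block $j$ is $\lambda b'_j+A_{j-1}-A_j$ plus the weight of all excursions into $C_j$. At the point considered, the content of block $l$ is at most $\lambda b'_l+A_{l-1}$ plus the weight of the edges of $C_l$ taken so far. All these contents are non-negative, and adding them gives
$$\lambda\big(b+(l-1)W\mathbf 1\big)+g\ge0 .$$
For the covering goal, adding the final contents of all blocks gives likewise $\lambda(b+(q-1)W\mathbf 1)+g\ge\tau$ at the end of the path. Since $q-1+qn\le2n^2$, the stated credit suffices. ∎

**Theorem 13.** *There is a polynomial $K$ such that the following hold for both goals.*

1. *On strongly connected graphs, a polynomial-time algorithm either reports correctly that no run from $b$ meets the goal, or returns a schedule for a run from $K(b+W\mathbf 1)$ that meets it.*
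2. *On arbitrary graphs, a nondeterministic polynomial-time algorithm accepts if the goal can be met from $b$, and accepts only if it can be met from $K(b+W\mathbf 1)$.*

*For the covering goal, the gap problem in item 2 is NP-hard for every polynomial $K$.*

*Proof.* For item 2, guess a chain, apply Theorem 11 to $G'$ and $b'$, and use Lemma 12.

A strongly connected graph has only one chain. In this case there are no transfers and no sorting is needed, so a schedule for $G'$ gives one for $G$. This proves item 1.

For hardness, we encode an assignment by a choice of components, as in [1]. Take a CNF formula of size $s$, and use one counter per clause. For the $j$-th variable, create a node for each of its two literals, with edges of weight zero from a node $v_{j-1}$ and to a node $v_j$. The initial node is $v_0$. Each literal has a self-loop that increments the counters of the clauses containing it. Let $b=0$ and $\tau=2^s\mathbf 1$.

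If the formula is satisfiable, $\tau$ can be covered from $0$. Otherwise, every path leaves some counter unchanged, so $c^*=2^s$. This exceeds $K$ for large $s$. ∎

**Corollary 14.** *For a strongly connected graph and either goal, one can in polynomial time determine that $c^*=\infty$, or compute $c$ with $c^*\le c\le K'(c^*+W)$, where $K'$ is a fixed polynomial.*

*Proof.* Apply Theorem 13 to $a\mathbf 1$ for $a=0,1,2,4,\dots$, until $a$ exceeds the bound of Lemma 1. If all these credits are refuted, then $c^*=\infty$. Otherwise, the first $a$ for which a run is returned satisfies $a\le2c^*$ and $c^*\le K(a+W)$. ∎

The additive term cannot simply be dropped, because deciding whether $c^*=0$ is EXPSPACE-hard on strongly connected graphs. Indeed, take the graph of a Petri net and add a new initial node, whose outgoing edge supplies the initial marking. Add also an edge back to that node which decrements a fresh counter. From credit zero this edge is never usable, so we obtain the exact problem for the net [15].

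### 4.2 Proof of Lemma 9

Let $b=R^0\le R^1\le\dots\le R^L=R$ be the successive vectors of the saturation procedure, and let $N=4\kappa(L+2)$. We start from the credit $(L+1)Nb$ and execute one closed path at $v_{\rm ini}$ for each iteration. We prove that the counters stay non-negative and that, after $j$ such paths, the counter vector is at least
$$(L-j)\,N\,b+(N-4\kappa j)\,R^j.\tag{3}$$
This holds for $j=0$, and for $j=L$ it gives the lemma.

Let iteration $j$ use a solution of the raising system for $(R^{j-1},i,f)$. Since $x_r=1$, the edge $r$ and the node $v_{\rm ini}$ belong to the same component of its support. Follow the round robin from $v_{\rm ini}$ until $r$ has been taken $N$ times. By Lemma 3 this happens, and every prefix has effective weight at least $-4\kappa R^{j-1}$.

Replace each occurrence of $r$ by $f$, followed, if $t(f)\ne v_{\rm ini}$, by an edge of non-negative weight to $v_{\rm ini}$. The result is a closed path of $G$. On the edges that were not replaced, the real weight is at least the effective one. For the replaced edge, Definition 8 gives
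$$w_f-\hat w_r=w_f+y_r-z_r\ \ge\ R^j_i\mathbf 1_i-b .$$
Hence every prefix of the closed path weighs at least $-4\kappa R^{j-1}-Nb$, and the whole path weighs at least
$$-4\kappa R^{j-1}-Nb+NR^j_i\mathbf 1_i .$$

By (3) for $j-1$, the counters never fall below $(L-j)Nb+(N-4\kappa j)R^{j-1}$, which is non-negative. At the end they exceed this vector by at least $NR^j_i\mathbf 1_i$. Since $R^j$ and $R^{j-1}$ differ only in coordinate $i$, we obtain (3) for $j$.

The run consists of polynomially many round robins with solutions of polynomial bit size, so it has a schedule. ∎

### 4.3 Proof of Lemma 10

A run from $b$ may drive some counters far above $\theta_{d+1}$. The corresponding solution must then be made smaller without spoiling constraint 3 for the other counters.

Passing to a basic solution is not enough. The entries of $R$ would occur as coefficients, and the resulting bound would be a power of $\|R\|$. Repeating this for $d$ thresholds would give doubly exponential numbers. The next lemma loses only a factor that is independent of $R$.

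**Lemma 15.** *Let $A$ be an integer matrix with at most $\nu$ columns and entries of absolute value at most $W$. Let $p\ge0$ satisfy $Ap=0$, and let $M\ge1$. There is a vector $p'$ with $Ap'=0$ such that:*

*(a) $\min\{p_a,M\}\le p'_a\le\min\{p_a,\Gamma M\}$ for all indices $a$;*

*(b) if $p_a\le c\,p_{a'}$ for indices $a,a'$ and some $c\ge0$, then $p'_a\le(c+1)\,p'_{a'}$.*

*Proof.* By Cramer's rule, the cone $\{p\ge0:Ap=0\}$ is generated by integer vectors with entries at most $\Delta$. By Carathéodory's theorem, $p=\sum_k\lambda_kg_k$ for at most $\nu$ such vectors $g_k$ and positive coefficients $\lambda_k$ (see [18]).

Put $F=\nu\Delta$. We shorten all large gaps between the coefficients. Call a term *light* if its coefficient is at most $M$, and *heavy* otherwise. For light terms, let $\mu_k=\lambda_k$. Number the heavy terms $1,2,\dots$ by increasing coefficient, put $\lambda_0=\mu_0=M$, and let
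$$\mu_k=\mu_{k-1}\cdot\min\{\lambda_k/\lambda_{k-1},\,F\}.$$
Define $p'=\sum_k\mu_kg_k$, where the sum ranges over all terms. Clearly $Ap'=0$.

The factors $\varphi_k=\mu_k/\lambda_k$ are at most $1$, and they do not increase as $\lambda_k$ increases. They drop only at steps where $\mu_k=F\mu_{k-1}$. Hence
$$\varphi_l>\varphi_k\quad\text{implies}\quad\mu_l\le\mu_k/F.\tag{4}$$

We prove (a). Since all factors are at most $1$, we have $p'\le p$. All $\mu_k$ are at most $MF^\nu$, so the entries of $p'$ are at most $\nu\Delta MF^\nu=\Gamma M$. If a heavy term is non-zero at $a$, then $p'_a\ge M$. Otherwise, $p'_a=p_a$.

We prove (b). If $p_{a'}=0$, then $p_a=p'_a=0$. Otherwise, let $k$ be a term of largest coefficient among those that are non-zero at $a'$. Then
$$p'_{a'}\ge\varphi_kp_{a'}\qquad\text{and}\qquad p'_{a'}\ge\mu_k.$$
The terms $l$ with $\varphi_l\le\varphi_k$ contribute to $p'_a$ at most $\varphi_kp_a\le c\,\varphi_kp_{a'}\le c\,p'_{a'}$. By (4), the other terms contribute at most $\nu\Delta\mu_k/F=\mu_k\le p'_{a'}$. ∎

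The $d+1$ intervals $[\theta_j,\theta_{j+1})$, for $0\le j\le d$, are disjoint. So one of them contains no entry of $R$. Let $\theta$ be its left endpoint. Call a coordinate $i$ *small* if $R_i<\theta$, and *large* otherwise. Large coordinates satisfy $R_i\ge3\Gamma\theta$.

**Lemma 16.** *Consider $G$, possibly with one additional edge $r$. Let $(x,y,z)$ be non-negative and integral. Suppose that it satisfies constraints 1 and 2, and the lossy constraint 5 on the edges of $G$. Suppose also that $y_e=z_e=0$ whenever $x_e=0$, and that $y_e(i),z_e(i)\le2R_ix_e$ for all edges $e$ and all small $i$.*

*Then there is a triple $(x',y',z')$ satisfying the same constraints 1, 2, and 5, as well as constraint 3 for the box $[0,4R]$. Each entry $\xi$ of $(x,y,z)$ is replaced by a number between $\min\{\xi,3\theta\}$ and $\xi$.*

*Proof.* Add slack variables to the lossy constraint 5. Constraints 1, 2, and 5 become a homogeneous system of equations with at most $\nu$ non-negative variables and integer coefficients bounded by $W$. Apply Lemma 15 with $M=3\theta$.

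Only the upper bounds in constraint 3 remain to be checked. We do so for $y'_e(i)$; the argument for $z'_e(i)$ is identical.

If $x_e=0$ or $R_i=0$, then $y_e(i)=0$, and so $y'_e(i)=0$. If $i$ is small and $R_i\ge1$, item (b) gives $y'_e(i)\le(2R_i+1)x'_e\le4R_ix'_e$. If $i$ is large and $x_e\ge1$, item (a) gives $x'_e\ge1$ and $y'_e(i)\le3\Gamma\theta\le R_i$. ∎

**Lemma 17.** *Along every run from $b$, each small counter $i$ stays at most $2R_i$.*

*Proof.* Otherwise, take a shortest run that violates the claim. It is non-empty, because $b\le R$. Let $f$ be its last edge, and let $i$ be a small counter that ends above $2R_i$.

Remove $f$, and close the remaining path with an edge $r$ from $s(f)$ to $v_{\rm ini}$. For $e\in E$, let $x_e$ count the occurrences of $e$, and let $y_e$ and $z_e$ add up the counter vectors before and after them. Let $x_r=1$, let $z_r=b$, and let $y_r$ be the counter vector just before $f$. This triple satisfies the hypotheses of Lemma 16, and
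$$y_r+w_f\ge(2R_i+1)\mathbf 1_i .$$

The triple given by Lemma 16 has $x'_r=1$ and $z'_r\le b$. Each entry of $y'_r$ either equals the corresponding entry of $y_r$, or is at least $3\theta\ge2R_i+1+W$. So the displayed inequality also holds for $y'_r$.

Thus the raising system for $(R,i,f)$ is feasible, although $R_i<\theta<\theta_{d+1}$. This contradicts the fact that the saturation procedure has stopped. ∎

We can now prove Lemma 10. Suppose first that a run from $b$ covers $\tau$. For small $i$, Lemma 17 gives $\tau_i\le2R_i$. For large $i$, we have $\tau_i\le\theta_0\le R_i$.

Suppose next that there is an infinite run from $b$. Each of its edges satisfies $w_e(i)\ge-2R_i$ for small $i$, by Lemma 17. It also satisfies $w_e(i)\ge-W\ge-R_i$ for large $i$. So the run lies in $G^R$.

By Dickson's lemma, the run visits some node first with a counter vector $c$ and later with a vector $c'\ge c$. Define $(x,y,z)$ from the closed path between these visits, as in the previous proof, but record $c$ in place of $c'$ after its last edge. Constraints 1 and 2 hold, and so does the lossy constraint 5.

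By Lemma 17, we may apply Lemma 16. The resulting $x'$ has the same non-empty support as $x$. Hence $(x',y',z')$ solves the lossy $[0,4R]$-system for $G^R$. ∎

## 5 Conclusions

We have shown that the best bound on the color differences along an infinite path can be approximated within $4nm$ in polynomial time. On strongly connected colored graphs, one path is within a polynomial factor of the optimum at every length. The same rounding lemma approximates the least initial credit of a strongly connected VASS in polynomial time, within a polynomial multiple of $c^*+W$, although the exact problem is EXPSPACE-hard.

The best ratios remain open. For the width they lie between $n^{1/2-\varepsilon}$ and $4nm$, unless P = NP. For the credit, our polynomial has high degree and depends on the bit length of the numbers.

Our algorithms do not extend to two-player games unless P = NP, since finiteness of the bound is already Co-NP-hard there [5]. It remains to see whether a polynomial increase of the credit lowers the complexity of multi-dimensional energy games, which are 2EXPTIME-complete for a given credit [12].
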